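\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\ws}{w^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dichotomy for Learning Halfspaces\\ with Non-Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study empirical risk minimization over the unit $\ell_p$-ball of
linear predictors, for $1\le p\le 2$. Zhang, Lee, Wainwright and Jordan showed
that random initialization reaches excess risk $\epsilon$ for every Lipschitz
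loss $h$, in time exponential in $\poly(1/\epsilon)$. They also ruled out
polynomial time for one particular loss. We ask for which losses the running time
can be made polynomial. For analytic $h$ and $p>1$, the answer is given by one
differential inequality. If it holds on the range of possible margins, then there
is a deterministic $\poly(n,d,1/\epsilon)$-time algorithm. If it fails on a smaller
range, then there is no such algorithm unless $\mathbf{RP}=\mathbf{NP}$, the only
exception being quadratic losses with $p=2$. The tractable side contains non-convex
losses such as $t^2-t^3$ and $t^2-t^4$. Among monotone analytic losses it contains
only the convex ones and the quadratic exception. For $p=1$ we classify all
Lipschitz losses.
\end{abstract}

\section{Introduction}

A standard way to fit a halfspace to labeled points
$(x_i,y_i)\in\R^d\times\{-1,1\}$ is to choose a loss function $h$ and to minimize
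\begin{align}\label{eqn:risk}
\ell(w):=\sum_{i=1}^n\alpha_i\,h(-y_i\ip{w}{x_i})
\qquad\mbox{subject to}\quad\|w\|_p\le 1,
\end{align}
where the $\alpha_i\ge0$ sum to one. Non-convex losses follow the zero-one loss
more closely than convex ones, but they are harder to minimize.

\citet{zhang2015} gave a general method for this problem. It samples
$\widetilde O(1/\epsilon^2)$ data points, guesses their margins, and solves a
least-squares problem. For every fixed Lipschitz loss, every $p\in(1,2]$ and data
bounded in the dual norm, it reaches excess risk $\epsilon$ in time
$\poly(n,d)\exp(\widetilde O(1/\epsilon^2))$. For $p=1$ the time is
$\poly(n)\,d^{\widetilde O(1/\epsilon^2)}$. They also proved that for the ramp loss and
$p=2$, time $\poly(n,d,1/\epsilon)$ is impossible unless $\mathbf{RP}=\mathbf{NP}$.

The upper bound covers all losses and the lower bound covers one. This leaves the
question of exactly which losses allow the exponential dependence on $1/\epsilon$
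to be removed. For $p=2$, three easy cases come to mind. The loss may be convex. It
may be minimized at zero, so that $w=0$ is optimal. Or it may be quadratic, so that
\eqref{eqn:risk} is a trust-region problem. One might expect every other loss to be
hard. We show that this is false, and we find the correct boundary.

\subsection{Our contributions}

Suppose that the data have norm at most $R$, so that all margins lie in $[-R,R]$.
For an analytic loss, the complexity is decided by whether there are constants
$\kappa,\nu,K\ge0$ such that
\begin{align}\label{eqn:tame}
\max\{0,-h''(t)\}\;\le\;\kappa\big(h(t)-h(0)\big)+\nu\big(h(t)-h(-t)\big)-K\,t\,h'(t)
\qquad\mbox{for all }|t|\le R.
\end{align}
Let $R_h\in[0,\infty]$ be the supremum of the radii for which such constants exist.
Our main result (Theorem~\ref{thm:main}) states that for every $p\in(1,2]$, the
problem is solvable in $\poly(n,d,1/\epsilon)$ time if $R<R_h$, and is NP-hard under
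randomized reductions if $R>R_h$. Quadratic losses with $p=2$ are the only exception.

The algorithm (Theorem~\ref{thm:alg}) also starts by guessing the margins of a few
data points. Under condition~\eqref{eqn:tame}, a \emph{constant} number of points
is enough, provided that the guess is followed by a suitable optimization step.
For losses such as $t^2-t^4$, this replaces the factor
$\exp(\widetilde O(1/\epsilon^2))$ by a polynomial. The lower bound
(Theorem~\ref{thm:hard}) turns any violation of \eqref{eqn:tame} into a reduction
from the clique problem.

We then drop analyticity. Theorem~\ref{thm:pin} proves hardness for a large class
of non-convex Lipschitz losses, including the ramp. Corollary~\ref{cor:monotone}
shows that no monotone analytic loss is tractable beyond the convex and quadratic
cases, so the new tractable losses are not surrogates for the zero-one loss.
Theorem~\ref{thm:l1} classifies all Lipschitz losses for $p=1$. Finally,
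Proposition~\ref{prop:flat} gives an infinitely differentiable loss that violates
\eqref{eqn:tame} and yet has a quasi-polynomial algorithm. Thus smoothness alone
cannot replace analyticity in the main theorem.

\subsection{Related Work}

\subsubsection{Hardness for particular losses}

\citet{hush1999} and \citet{sima2002} prove that training a sigmoidal unit with
unbounded weights is hard. For bounded weights, \citet{bendavid2001} and
\citet{dkm2019} treat the margin error, and \citet{zhang2015} treat the ramp loss.
\citet{goel2020} show that fitting one ReLU under the square loss cannot be done in
time $2^{o(1/\epsilon^2)}\poly(n,d)$, under a hypothesis on densest subgraphs. For
$p=2$, the losses $t^3$ and $-t^4$ correspond to maximizing a cubic form on the sphere
and to computing the $2\to4$ norm. These problems are NP-hard by \citet{nesterov2003}
and \citet{barak2012}, and Nesterov's cubic form is the starting point of our
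reduction. \citet{chen2017} prove hardness for a broad class of concave penalties
added to a loss. We are not aware of an earlier classification of losses for
problem~\eqref{eqn:risk}.

\subsubsection{Tractable non-convex problems}

Efficient algorithms are known when the predictor need not be linear
\citep{shalev2011}, or when a constant-factor approximation suffices under
assumptions on the activation or the data \citep{frei2020,dktz2022}. We require
additive error $\epsilon$ on arbitrary data. The classical tractable examples of
this kind are the trust-region problem \citep{more1983} and quadratic programs with
a fixed number of negative eigenvalues \citep{vavasis1992}. Like Vavasis, we search
a grid in a few directions. In our setting the Hessian can have many negative
eigenvalues, and the directions depend on the unknown minimizer. The fact that a few
random linear constraints control all the others is the low-$M^*$ principle
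\citep{pajor1986}. Our optimization step is a variant of the concave-convex
procedure \citep{yuille2003}.

\section{Preliminaries}

Fix a loss $h$ and rational numbers $p\in[1,2]$ and $R>0$, and let $1/p+1/q=1$.
Replacing $x_i$ by $-y_ix_i$ and subtracting a constant from $h$, we assume from now on that
\[
\ell(w)=\sum_{i=1}^n\alpha_i\,h(\ip{w}{x_i})\qquad\mbox{and}\qquad h(0)=0 .
\]
Let $\ws$ be a minimizer of $\ell$ on the unit $\ell_p$-ball, and let $\ell^*:=\ell(\ws)$.
In the problem $\ERM(h,p,R)$, we are given the weights, points with $\|x_i\|_q\le R$,
and $\epsilon>0$. We must return $w$ with $\|w\|_p\le1$ and $\ell(w)\le\ell^*+\epsilon$.
The setting of \citet{zhang2015} is $R=1$, and changing $R$ amounts to rescaling $h$.

We call the problem \emph{tractable} if a randomized algorithm solves it with
probability at least $1/2$ in $\poly(n,d,1/\epsilon)$ time. The polynomial may depend on
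$(h,p,R)$. We call it \emph{hard} if tractability implies $\mathbf{RP}=\mathbf{NP}$, or
equivalently $\mathbf{NP}\subseteq\mathbf{BPP}$. We assume that $h$ can be evaluated to
accuracy $\eta$ in $\poly(1/\eta)$ time. All our arguments tolerate inverse-polynomial
errors, so we suppress the rounding of real numbers. The letters $c,C$ denote positive
constants that depend only on $(h,p,R)$ and may change from line to line.

\paragraph{Rademacher complexity bounds:}
The following bounds come from symmetrization, contraction, and the Rademacher
complexity of linear classes \citep{kakade2009}. Part (a) is Maurey's lemma
\citep{pisier1980}.

\begin{lemma}\label{lem:sample}
Let $2\le q<\infty$, and let $x'_1,\dots,x'_k$ be independent copies of a random vector
$x$ with $\|x\|_q\le R$. Then (a) $\E\|\frac1k\sum_lx'_l-\E x\|_q\le2R\sqrt{q/k}$, and
(b) for every $L$-Lipschitz function $g$,
\[
\E\sup_{\|w\|_p\le1}\Big|\frac1k\sum_{l=1}^kg(\ip{w}{x'_l})-\E\,g(\ip{w}{x})\Big|\le4LR\sqrt{q/k}.
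\]
\end{lemma}

\paragraph{Funk--Hecke formula:}
For $N\ge3$, let $\omega$ be uniform on the unit sphere of $\R^N$, and let
$Q(s):=((N+2)s^3-3s)/(N-1)$. Then $|Q|\le1$ on $[-1,1]$, and
\begin{align}\label{eqn:Q}
\E[Q(\omega_1)\omega_1^i]=0\quad(i=0,1,2),\qquad
\E[Q(\omega_1)\omega_1^3]=\frac{6}{N(N+2)(N+4)}.
\end{align}

\begin{lemma}[see \citealp{muller1966}]\label{lem:fh}
Let $P$ be a harmonic cubic form on $\R^N$. For every continuous function $g$ and
unit vector $v$, we have $\E[P(\omega)g(\ip{v}{\omega})]=P(v)\,\E[Q(\omega_1)g(\omega_1)]$.
\end{lemma}

\paragraph{Motzkin--Straus theorem:}
Consider a graph $(V,E)$ with $E\neq\emptyset$ and clique number $\mathrm{cl}$. Let
$N:=|V|+|E|$, and define the cubic form $P(v):=\sum_{ij\in E}v_{ij}v_iv_j$ on $\R^N$.
It is multilinear, and hence harmonic. Let $\|P\|$ be its maximum on the unit sphere.

\begin{lemma}[\citealp{motzkin1965,nesterov2003}]\label{lem:ms}
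The maximum of $\sum_{ij\in E}z_iz_j$ over probability vectors $z$ is
$\frac12(1-1/\mathrm{cl})$. Moreover, $\|P\|^2=\frac2{27}(1-1/\mathrm{cl})$.
\end{lemma}
\noindent In particular $1/6\le\|P\|\le1$, and it is NP-hard to compute either maximum
within $N^{-3}$.

\paragraph{Curve selection lemma:}
We use analyticity to make a limiting statement quantitative.

\begin{lemma}[\citealp{loj1965}]\label{lem:curve}
Let $X\subset\R^m$ be a finite Boolean combination of sets $\{g>0\}$ with $g$ analytic
on $\R^m$, and let $x_0$ lie in the closure of $X$. Then there is an analytic curve
$\gamma:(-1,1)\to\R^m$ with $\gamma(0)=x_0$ and $\gamma(s)\in X$ for $0<s<1$.
\end{lemma}

\section{Analytic Losses}

In this section $h$ is real-analytic on $\R$. We write $h''_-:=\max\{0,-h''\}$.

\begin{definition}
The loss $h$ is \emph{tame} on $[-R,R]$ if inequality~\eqref{eqn:tame} holds for some
$\kappa,\nu,K\ge0$. The \emph{critical radius} $R_h$ is the supremum of all such $R>0$,
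or zero if there is none.
\end{definition}

\begin{theorem}\label{thm:main}
Let $h$ be analytic and $p\in(1,2]$. If $p=2$ and $h$ is a polynomial of degree at most
two, then $\ERM(h,p,R)$ is tractable for all $R$. In every other case, it is tractable
for $R<R_h$ and hard for $R>R_h$.
\end{theorem}

The first statement is the trust-region case. The second combines
Theorems~\ref{thm:alg} and~\ref{thm:hard} below. Table~\ref{tab:examples} gives some examples.

Convex losses are tame with $\kappa=\nu=K=0$. For $h=t^2-t^4$ we have $4h-th'=2t^2$
and $h''_-\le12t^2$. For $h=t^2-t^3$ we have $3h-th'=t^2$ and $h''_-\le5t^2$. Hence$R_h=\infty$ for both losses.

For $h=t^2-4t^4+t^6$ we have $2h-th'=4t^4(2-t^2)$, and $h''>0$ at $0$ and at
$\pm\sqrt2$. So this loss is tame on $[-\sqrt2,\sqrt2]$. On any interval,
inequality~\eqref{eqn:tame} near zero forces $\kappa\ge2K$. Just beyond $\sqrt2$, both
$h$ and $2h-th'$ are negative, so the inequality there forces $\kappa=K=0$. Since $h$
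is even and not convex, this is impossible, and $R_h=\sqrt2$.

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
$h(t)$ & $p=1$ & $1<p<2$ & $p=2$\\ \hline
sigmoid, $\;t^3$, $\;t^4-t^2$ & hard$^\dagger$ & hard & hard\\
$-t^2$ & tractable & hard & tractable\\
$-t^4$ & tractable & hard & hard\\
$t^2-t^3$, $\;t^2-t^4$ & hard if $R>1$ & tractable & tractable\\
$t^2-4t^4+t^6$ & hard if $R^2>2-\sqrt3$ & hard if $R>\sqrt2$ & hard if $R>\sqrt2$
\end{tabular}
\caption{Consequences of Theorems~\ref{thm:main} and~\ref{thm:l1}. Where a condition on
$R$ is shown, the problem is tractable for all other $R$.
$^\dagger$For $t^4-t^2$, this requires $R^2>1/6$.}
\label{tab:examples}
\end{table}

\subsection{Initialization by guessing a constant number of margins}

Suppose that $h$ is tame and not convex on $[-R,R]$. Let $F$ denote the right-hand side
of \eqref{eqn:tame}. It is analytic and not identically zero, so it has a finite set $Z$
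of zeros in $[-R,R]$, and $0\in Z$. Let $j(z)$ be the order of the zero $z$.

Define $\varphi$ by $\varphi''=h''_-$ and $\varphi(0)=\varphi'(0)=0$, and let
$\Theta(w):=\sum_i\alpha_i\varphi(\ip{w}{x_i})$. Then both $\Theta$ and $\ell+\Theta$ are
convex. For $\xi\in\R^d$, let $w(\xi)$ be a minimizer, up to additive error $\tau$, of
$\ell(w)+\Theta(w)-\ip{\xi}{w}$ on the unit ball. Let $\mathcal G$ be the set of multiples
of $\tau$ of absolute value at most $1+R+\max_{[-R,R]}|\varphi'|$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Points $x_i$ with weights $\alpha_i$; parameters $k,\tau,T$.}
For all indices $i_1,\dots,i_k,i'_1,\dots,i'_k\in[n]$ and all
$\gamma_1,\dots,\gamma_k,u_1,\dots,u_k\in\mathcal G$:
\begin{enumerate}
\item Let $w_0:=w\big(\frac1k\sum_l\gamma_lx_{i_l}\big)$. Let $z_i$ be a point of $Z$
nearest to $\ip{w_0}{x_i}$, and let $j_i:=j(z_i)$.
\item For $s=0,1,\dots,T$, with $r_s:=2^{1-s}$:
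\begin{itemize}
\item Let $v_s$ minimize $\sum_i\alpha_i|\ip{v}{x_i}-z_i|^{j_i+1}$ up to error $\tau$, subject to\\
$\|v\|_p\le1$, $\ \|v-w_s\|_p\le2r_s$, and $|\ip{v}{x_{i'_l}}-u_l|\le2\tau$ for all $l\in[k]$.\\
If no feasible point is found, move to the next guess.
\item Let $w_{s+1}:=w(\nabla\Theta(v_s))$.
\end{itemize}
\end{enumerate}
\KwOut{The vector of least risk among $0$ and all computed $w_s$.}
\caption{Minimizing a tame loss}
\label{alg:tame}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $h$ be analytic, tame and not convex on $[-R,R]$, and let $p\in(1,2]$. There are
constants $k$ and $c$, depending only on $(h,p,R)$, such that Algorithm~\ref{alg:tame}
with $\tau:=c\epsilon$ and $T:=\lceil\log_2(1/\tau)\rceil$ has excess risk at most
$\epsilon$, for every $\epsilon\in(0,1)$. It is deterministic and runs in time
$\poly(d)\,(n/\epsilon)^{O(k)}$.
\end{theorem}

See Appendix~\ref{app:alg} for the proof. To see the idea, average \eqref{eqn:tame} over
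the margins of $\ws$. The left-hand side becomes the total negative curvature of the data
at $\ws$. The first two terms on the right become non-positive, because $\ws$ is at least
as good as $0$ and $-\ws$. The last term becomes $K\lambda$, where $\lambda$ is the
Lagrange multiplier of the norm constraint. The constraint itself supplies positive
curvature of order $\lambda$ in \emph{every} direction. Hence the negative curvature can
prevail in only a bounded number of directions, and fixing $k$ margins removes them.

\subsection{Hardness result}

\begin{theorem}\label{thm:hard}
Let $h$ be analytic, $p\in(1,2]$ and $R>R_h$. Then $\ERM(h,p,R)$ is hard, unless $p=2$
and $h$ is quadratic.
\end{theorem}

See Appendix~\ref{app:hard} for the proof, which reverses the argument above. If
\eqref{eqn:tame} fails, then duality yields one-dimensional data whose negative curvature
exceeds the multiplier by any desired factor. We replace each point of negative curvature
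by a high-dimensional sphere of points, lying in new coordinates. The resulting risk is
invariant under rotations of these coordinates, but its minimizers are not, so they fill
a whole sphere. Finally, we reweight the data so that choosing among these minimizers
amounts to maximizing the cubic form of Lemma~\ref{lem:ms}. This last step is the only one
that fails for quadratic losses.

\section{Lipschitz Losses}

\subsection{Hardness result for classification losses}

A \emph{profile} is a function $\Phi(t)=\int h(at)\,d\mu(a)$ on $[-1,1]$, where $\mu$ is a
finite non-negative measure on $[-R,R]$. Up to scale, it is the risk of one-dimensional
data. We say that $h$ \emph{can be pinned} if some profile has none of $-1,0,1$ as a minimizer.

\begin{theorem}\label{thm:pin}
Let $h$ be Lipschitz on $[-R,R]$ and let $p\in(1,2]$.
\begin{enumerate}
\item[(a)] If $h$ can be pinned and is not convex, then $\ERM(h,p,R)$ is hard.
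\item[(b)] Suppose that $h'(0)$ exists and is not zero. Suppose also that for some
$a\in(0,R]$, the graph of $h$ passes strictly below the chord from $(-a,h(-a))$ to
$(a,h(a))$. Then $h$ can be pinned.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:pin} for the proof. Part (b) applies to the ramp, the sigmoid and
the truncated logistic loss, whenever these are non-convex on $[-R,R]$. In particular, the
theorem contains Proposition~1 of \citet{zhang2015}. It also settles every radius for most
analytic losses.

\begin{corollary}\label{cor:monotone}
Let $h$ be analytic, and suppose that $0$ is not a local minimizer of $h$. This holds for
every non-constant monotone analytic loss. Let $p\in(1,2]$. Then $\ERM(h,p,R)$ is tractable
if $h$ is convex on $[-R,R]$, or if $p=2$ and $h$ is quadratic. Otherwise it is hard.
\end{corollary}
\noindent See Appendix~\ref{app:cor} for the proof. For example, adding any non-zero linear
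term to the tractable loss $t^2-t^4$ makes it hard for all $R^2>1/6$.

\subsection{The $\ell_1$-ball}

The $\ell_1$-ball has flat faces, so the constraint supplies no curvature. The
classification is different, and it needs no regularity assumption.

\begin{theorem}\label{thm:l1}
Let $h$ be Lipschitz on $[-R,R]$. If $h$ is convex, concave, or minimized at zero on this
interval, then $\ERM(h,1,R)$ is tractable. Otherwise it is hard.
\end{theorem}
\noindent See Appendix~\ref{app:l1} for the proof.

\subsection{A smooth loss outside the dichotomy}

\begin{proposition}\label{prop:flat}
The infinitely differentiable loss $h(t):=-e^{-1/t^2}$ violates \eqref{eqn:tame} for all
$R>0$ and all $\kappa,\nu,K$. Nevertheless, $\ERM(h,2,1/2)$ can be solved in time
$\poly(d)\,(n/\epsilon)^{O(\log^8(1/\epsilon))}$.
\end{proposition}
\noindent See Appendix~\ref{app:flat} for the proof. This problem is therefore not NP-hard
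unless $\mathbf{NP}$ has quasi-polynomial randomized algorithms.

\section{Conclusion}

We have determined when the exponential cost of learning a halfspace with a non-convex loss
can be removed, for analytic losses when $1<p\le2$ and for all Lipschitz losses when $p=1$.
Three questions remain open. First, if an analytic loss is tame on every interval inside its
critical radius but not on $[-R_h,R_h]$, our theorems do not decide the single radius
$R=R_h$. Second, we have only a partial classification of non-analytic losses for $p>1$.
Third, we have not treated neural networks, where a classification would have to involve
the activation function as well.

\appendix

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

If $h\ge0$ on $[-R,R]$, then $w=0$ is optimal. Otherwise $K>0$. Indeed, if $K=0$, then
evaluating $F\ge0$ at a minimizer of $h$ gives $\kappa=0$. Then $F$ is odd and non-negative,
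so it vanishes and $h$ is convex.

Let $\delta:=4R\sqrt{q/k}$. The constants $c,C$ below do not depend on $k$, so we may make
$\delta$ small relative to them. It suffices to show that some computed vector has excess
risk at most $C\tau$.

\subsection{Basic inequalities}

Let $a_i:=\ip{\ws}{x_i}$ and $\lambda:=\|\nabla\ell(\ws)\|_q\le C$. First-order optimality
gives $\ip{\nabla\ell(\ws)}{\ws}=-\lambda$. Since $\ell^*\le\ell(0)=0$ and
$\ell^*\le\ell(-w)$, every $w$ in the unit ball satisfies
\begin{align}\label{eqn:average}
\sum_i\alpha_iF(\ip{w}{x_i})\le(\kappa+\nu)\big(\ell(w)-\ell^*\big)-K\ip{\nabla\ell(w)}{w}.
\end{align}
In particular, $\sum_i\alpha_iF(a_i)\le K\lambda$.

By the uniform convexity of $\ell_p$ \citep{ball1994}, any $w,w'$ in the unit ball satisfy
\begin{align}\label{eqn:uc}
\|(w+w')/2\|_p\le1-(p-1)\|w-w'\|_p^2/8 .
\end{align}
Let $\xi^*:=\nabla\Theta(\ws)$ and $U(w):=\ell(w)+\Theta(w)-\Theta(\ws)-\ip{\xi^*}{w-\ws}$.
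The function $U$ is convex, it is at least $\ell$, and it has the same value and gradient
as $\ell$ at $\ws$. Therefore
\begin{align}\label{eqn:growth}
U(w)-\ell^*\ge\ip{\nabla\ell(\ws)}{w-\ws}\ge2\lambda\Big(1-\Big\|\frac{w+\ws}{2}\Big\|_p\Big)
\ge\frac{p-1}{4}\lambda\|w-\ws\|_p^2 .
\end{align}
Comparing $w(\xi)$ with $\ws$ in the program that defines $w(\xi)$, we also get
\begin{align}\label{eqn:step}
U(w(\xi))-\ell^*\le\|\xi-\xi^*\|_q\,\|w(\xi)-\ws\|_p+\tau .
\end{align}

Finally, choose $\rho\in(0,R]$ so that distinct points of $Z$ are at least $4\rho$ apart.
For $z\in Z$ and $|t|\le R$, we have
\begin{align}\label{eqn:zeros}
F(t)\le C|t-z|^{j(z)},\qquad
F(t)\ge c|t-z|^{j(z)}\ \mbox{ if }|t-z|\le2\rho,\qquad
F(t)\ge c\ \mbox{ if }\mathrm{dist}(t,Z)\ge\rho .
\end{align}

\subsection{The initialization}

We claim that for some guess, either $w_0$ has excess risk at most $C\tau$, or
$\|w_0-\ws\|_p\le\rho/R$.

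Let $m:=\sum_i\alpha_i|\varphi'(a_i)|$. The vector $\xi^*$ is a convex combination of the
points $\pm mx_i$. By Lemma~\ref{lem:sample}(a), some guess has
$\|\frac1k\sum_l\gamma_lx_{i_l}-\xi^*\|_q\le\delta m/2+R\tau$. Then \eqref{eqn:step} gives
$U(w_0)-\ell^*\le\delta m+C\tau$. If $\delta m\le\tau$, the claim holds. Otherwise $m>0$, and by
convexity
\begin{align}\label{eqn:segment}
U-\ell^*\le C\delta m\quad\mbox{on the segment from $\ws$ to $w_0$.}
\end{align}
Let $M$ be the total weight of the points with $|a_i|\ge2\rho$. For the other points,
$0\le\varphi''\le F$ and \eqref{eqn:zeros} give $|\varphi'(a_i)|\le CF(a_i)$. Hence
\begin{align}\label{eqn:m}
m\le C(M+\lambda).
\end{align}

Suppose that $\|w_0-\ws\|_p>\rho/R$. Let $w'$ be the point of the segment at distance $\rho/R$
from $\ws$. By \eqref{eqn:growth} and \eqref{eqn:segment}, we have $\lambda\le C\delta m$.

To bound $M$, let $\bar w:=(w'+\ws)/2$. By \eqref{eqn:uc}, $\|\bar w\|_p\le1-\theta$ with
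$\theta:=(p-1)\rho^2/(8R^2)$. Thus $y(s):=\ell(s\bar w)-\ell^*$ is non-negative on
$[1,1+\theta]$. With $\beta:=(\kappa+\nu)/K$, inequality~\eqref{eqn:average} at $s\bar w$ says that
$(s^{-\beta}y(s))'\le-K^{-1}s^{-\beta-1}\sum_i\alpha_iF(s\ip{\bar w}{x_i})$. Integrating gives
\[
\ell(\bar w)-\ell^*\ge\frac1K\sum_i\alpha_i\int_1^{1+\theta}s^{-\beta-1}F(s\ip{\bar w}{x_i})\,ds .
\]
The integral is a continuous function of $\ip{\bar w}{x_i}$. It is positive away from zero,
because $Z$ is finite. Every point counted in $M$ has $\rho\le|\ip{\bar w}{x_i}|\le(1-\theta)R$,
so the right-hand side is at least $cM$. By \eqref{eqn:segment}, we get $M\le C\delta m$.
Now \eqref{eqn:m} gives $m\le C\delta m$, which is false for small $\delta$. This proves the claim.

\subsection{The iteration}

Assume that $\|w_0-\ws\|_p\le\rho/R$. If $|a_i-z|<\rho$ for some $z\in Z$, then
$|\ip{w_0}{x_i}-z|<2\rho$, so $z_i=z$. Otherwise $F(a_i)\ge c$. In both cases,
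\eqref{eqn:zeros} gives $|a_i-z_i|^{j_i}\le CF(a_i)$. Hence the weights
$\pi_i:=\alpha_i|a_i-z_i|^{j_i}$ sum to at most $C\lambda$.

Apply Lemma~\ref{lem:sample}(b) with $g(t)=|t|$, drawing $x_i$ with probability proportional
to $\pi_i$. By homogeneity, there are indices $i'_1,\dots,i'_k$ such that
\begin{align}\label{eqn:slice}
\sum_i\pi_i|\ip{v}{x_i}|\le C\lambda\Big(\max_l|\ip{v}{x_{i'_l}}|+\delta\|v\|_p\Big)
\qquad\mbox{for all }v\in\R^d .
\end{align}
(If all $\pi_i$ vanish, any indices will do.) Consider a guess with these indices and with
$|u_l-a_{i'_l}|\le\tau$.

Suppose that $\|w_s-\ws\|_p\le r_s$, which holds for $s=0$. The feasible set for $v_s$ then
contains all points of the unit ball within distance $c\tau$ of $\ws$, so the ellipsoid method
finds $v_s$ in polynomial time. Let $A_i:=a_i-z_i$ and $D_i:=\ip{v_s-\ws}{x_i}$. Since
$\|v_s-\ws\|_p\le3r_s$ and $|D_{i'_l}|\le3\tau$, inequality~\eqref{eqn:slice} gives
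\begin{align}\label{eqn:first}
\sum_i\alpha_i|A_i|^{j_i}|D_i|\le C(\delta\lambda r_s+\tau).
\end{align}
For real $A,D$ and $j\ge1$, we have
\[
2^{-j-1}|D|^{j+1}\le|A+D|^{j+1}-|A|^{j+1}+(j+2)|A|^j|D| .
\]
For $|D|\ge2|A|$ this follows from $|A+D|\ge|D|/2$, and for $|D|\le2|A|$ it follows from the
convexity of $|t|^{j+1}$. The vector $\ws$ is feasible in the program for $v_s$, so
$\sum_i\alpha_i(|A_i+D_i|^{j_i+1}-|A_i|^{j_i+1})\le\tau$. Together with \eqref{eqn:first}, this yields
\begin{align}\label{eqn:second}
\sum_i\alpha_i|D_i|^{j_i+1}\le C(\delta\lambda r_s+\tau).
\end{align}
By $0\le\varphi''\le F$ and \eqref{eqn:zeros}, we have
$|\varphi'(a_i+D_i)-\varphi'(a_i)|\le C(|A_i|^{j_i}|D_i|+|D_i|^{j_i+1})$. Hence
\eqref{eqn:first} and \eqref{eqn:second} give
$\|\nabla\Theta(v_s)-\xi^*\|_q\le C(\delta\lambda r_s+\tau)$.

Let $r:=\|w_{s+1}-\ws\|_p\le2$. By \eqref{eqn:growth} and \eqref{eqn:step},
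\begin{align}\label{eqn:contract}
\frac{p-1}4\lambda r^2\le U(w_{s+1})-\ell^*\le C\delta\lambda r_sr+C\tau .
\end{align}
Suppose that $r>r_s/2$. For small $\delta$, the first term on the right is then at most half of
the left-hand side, so $U(w_{s+1})-\ell^*\le C\tau$ and we are done. Otherwise $r\le r_{s+1}$ and
the induction continues. If it continues to the end, then $\|w_{T+1}-\ws\|_p\le\tau$, and the
excess risk is again at most $C\tau$.

There are $(Cn/\tau)^{2k}$ guesses, and each requires $2T+3$ convex programs. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{A general reduction}

In this subsection $h$ is any Lipschitz loss. A \emph{ring distribution} is the law of a triple
$(\bar x,b,\zeta)\in\R^2\times[0,\infty)\times[-1,1]$ with $\|\bar x\|_2^2+b^2\le R^2$. Let $\omega$
be independent of the triple and uniform on the unit sphere of $\R^N$. For $\bar w\in\R^2$ and
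$r\ge0$ with $\|\bar w\|_2^2+r^2\le1$, define
\[
\ell_0(\bar w,r):=\E\,h(\ip{\bar w}{\bar x}+br\omega_1),\qquad
\psi(\bar w,r):=\E\big[\zeta\,Q(\omega_1)\,h(\ip{\bar w}{\bar x}+br\omega_1)\big].
\]

\begin{lemma}\label{lem:ring}
Suppose that for every large $N$, one can produce in $\poly(N)$ time a list of ring distributions,
each samplable in $\poly(N)$ time. Suppose that for at least one of them, $|\psi|\ge N^{-C_0}$ at some
minimizer of $\ell_0$, where $C_0$ is a constant. Then $\ERM(h,p,R)$ is hard for every $p\in(1,2]$.
\end{lemma}

\begin{proof}
First let $p=2$, and let $P$ be the cubic form of a graph. For each distribution on the list, draw
$(\bar x,b,\zeta)$, then draw $\omega$ with density $1+\zeta P(\omega)$ relative to the uniform measure,
and put $x:=(\bar x,b\omega)$. For $w=(\bar w,rv)$ with $\|v\|_2=1$, Lemma~\ref{lem:fh} gives
\begin{align}\label{eqn:population}
\E\,h(\ip{w}{x})=\ell_0(\bar w,r)+\psi(\bar w,r)P(v).
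\end{align}
Let $\epsilon:=N^{-C_0-3}/2$. If the problem is tractable, then by Lemma~\ref{lem:sample}(b) we can find
an $\epsilon$-minimizer $(\bar w,rv)$ of \eqref{eqn:population} with constant probability, using
$\poly(N)$ samples and time.

Consider the distribution singled out in the statement. Since $P$ is odd, the minimum of
\eqref{eqn:population} is at most $\min\ell_0-N^{-C_0}\|P\|$. Therefore
$|\psi(\bar w,r)|\,\|P\|\ge N^{-C_0}\|P\|-\epsilon$. This gives $|\psi(\bar w,r)|\ge N^{-C_0}/2$, and in
particular $r>0$. Replacing $v$ by the best unit vector lowers \eqref{eqn:population} by at most $\epsilon$,
so $|\psi(\bar w,r)|\,(\|P\|-|P(v)|)\le\epsilon$. Thus $|P(v)|\ge\|P\|-N^{-3}$. No run can produce a value
$|P(v)|$ above $\|P\|$. Taking the largest value over the list and over repeated runs, we solve an NP-hard
problem by Lemma~\ref{lem:ms}.

For $p<2$, we use the classical embedding of Euclidean space in $\ell_q$ \citep{flm1977}. A uniform unit
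vector $\omega\in\R^d$ has $\E|\ip{\omega}{x}|^q=m_q\|x\|_2^q$, where $m_q\ge d^{-q/2}$. Take a matrix with
$\poly(d/\eta)$ independent rows of this kind. By the Euclidean case of Lemma~\ref{lem:sample}(b), with
high probability a known multiple $S$ of it satisfies $(1-\eta)\|x\|_2\le\|Sx\|_q\le\|x\|_2$ for all $x$.
The set $\{S^\top w:\|w\|_p\le1\}$ has support function $\|Sx\|_q$, so it lies between the Euclidean balls
of radii $1-\eta$ and $1$. Hence the map $x_i\mapsto Sx_i$ reduces $\ERM(h,2,R)$ to $\ERM(h,p,R)$ with
additional error $C\eta$.
\end{proof}

\subsection{Non-quadratic losses}

Fix $R'\in(R_h,R)$, so that $h$ is not tame on $[-R',R']$. In particular, $h$ is not convex on $[-R,R]$.
If $h$ can be pinned, we are done by Theorem~\ref{thm:pin}(a), whose proof uses only
Lemma~\ref{lem:ring} from this appendix. So assume that $h$ cannot be pinned.

The loss takes a negative value on $[-R,R]$. Otherwise, every zero of $h$ in $[-R',R']$ would be a local
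minimum, near which $h''\ge0$ by analyticity. We would then have $h''_-\le\kappa h$ on $[-R',R']$ for
large $\kappa$. Fix $a^*\in[-R,R]$ with $h(a^*)<0$. If $h$ is not even, then its odd part has isolated zeros.
In that case, after moving $a^*$ slightly and possibly changing its sign, we also have $h(a^*)<h(-a^*)$.

\paragraph{Step 1: duality.}
Let $W(a):=(h(a),\,h(a)-h(-a),\,-ah'(a))$. Consider the convex cone in $\R^4$ generated by $e_2,e_3,e_4$ and
the vectors $(h''_-(a),W(a))$ with $|a|\le R'$. If $e_1$ were outside its closure, then some linear
functional $(-1,\kappa,\nu,K)$ would be non-negative on the cone. That is exactly tameness on $[-R',R']$.
So $e_1$ lies in the closure. By Carath\'eodory's theorem, for every $\eta>0$ there are
$a_1,\dots,a_4\in[-R',R']$ and a probability vector $\mu$ such that
\begin{align}\label{eqn:dual}
A:=\sum_{l=1}^4\mu_lh''_-(a_l)>0\qquad\mbox{and}\qquad\sum_{l=1}^4\mu_lW(a_l)\le\eta A\ \mbox{ in each coordinate.}
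\end{align}
The set of such triples $(a,\mu,\eta)$ has the form required by Lemma~\ref{lem:curve}. By compactness, its
closure contains a point with $\eta=0$. Along the resulting curve, each $h''(a_l)$ has constant sign for
small $s>0$. So $\eta$ and $A$ agree there with non-zero analytic functions of $s$, and each is comparable to a
power of $s$. Consequently, for all small $\eta$, we can satisfy \eqref{eqn:dual} with $A\ge\eta^{C}$.

Consider the profile $\Phi(t):=\sum_l\mu_lh(a_lt)+C_1\eta A\,h(a^*t)$. For a large constant $C_1$, the choice of
$a^*$ and \eqref{eqn:dual} give
\[
\Phi(1)\le\Phi(0),\qquad\Phi(1)\le\Phi(-1),\qquad-\Phi'(1)\le C_2\eta A ,
\]
where $C_2>0$ is a constant. Since $h$ cannot be pinned, $t=1$ minimizes $\Phi$ on $[-1,1]$.

\paragraph{Step 2: breaking the symmetry.}
Let $\Omega=(\Omega_0,\dots,\Omega_N)$ be uniform on the unit sphere of $\R^{N+1}$. For a finite measure on pairs
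$(a,b)$ with $b\ge0$ and $a^2+b^2\le R^2$, let $\Psi(t,\varrho)$ be the integral of $\E\,h(at+b\varrho\Omega_0)$.
Define the \emph{gap} of the measure as
\[
\min_{|t|\le1}\Psi(t,0)-\min_{t^2+\varrho^2\le1}\Psi(t,\varrho).
\]
Take the five atoms of $\Phi$. Give the radius $b_0:=\sqrt{R^2-R'^2}$ to each $a_l$ with $h''(a_l)<0$, and the
radius $0$ to the other atoms. Then $\Psi(t,0)=\Phi(t)$, and a Taylor expansion gives
\[
\Psi\big(\sqrt{1-\varrho^2},\varrho\big)-\Phi(1)
=\frac{\varrho^2}{2}\Big(-\Phi'(1)-\frac{b_0^2A}{N+1}\Big)+O(\varrho^3).
\]
Choose $\eta$ so that $C_2\eta=b_0^2/(2N+2)$, and choose $\varrho=cA/N$. The gap is then at least $c(A/N)^3$.
After normalizing the measure, it is at least $2\Gamma$, where $\Gamma:=N^{-C_3}$ for a constant $C_3$.

The gap is a Lipschitz function of the fifteen numbers that describe the atoms and their weights. We list
all five-atom probability measures whose parameters lie on a grid of mesh $\Gamma/N$. The list has size
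$\poly(N)$, and for large $N$ one of its members has gap at least $\Gamma$.

\paragraph{Step 3: adding the cubic term.}
Write $h(t)=\sum_ih_it^i$ near zero. Let $j\ge3$ be the least index with $h_j\ne0$, and let
$\sigma:=\Gamma N^{-j-1}$. For each measure on the list, define a ring distribution as follows. Draw $\Omega_0$.
With probability $1/2$, draw $(a,b)$ from the measure and set $\zeta:=0$. Otherwise set $(a,b):=(0,\sigma)$ and
$\zeta:=\Omega_0^{j-3}(1-\Omega_0^2)^{3/2}$. The triple is
\[
\Big((a,b\Omega_0),\ b\sqrt{1-\Omega_0^2},\ \zeta\Big).
\]
The vector $(\Omega_0,\sqrt{1-\Omega_0^2}\,\omega)$ has the law of $\Omega$. Hence, for $\bar w=(t,u)$, the value
$\ell_0(\bar w,r)$ depends only on $t$ and $\varrho:=\sqrt{u^2+r^2}$, and it equals $\frac12\Psi(t,\varrho)+O(\sigma)$.

Take a measure with gap at least $\Gamma$. Since $\Psi$ is Lipschitz, every minimizer of $\ell_0$ has
$\varrho\ge c\Gamma$. We may choose a minimizer with $u=\varrho/2$ and $r=\sqrt3\varrho/2$. Apply Lemma~\ref{lem:fh}
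conditionally on $\Omega_0$, with the form $\omega_1\omega_2\omega_3$ and $v=(1,1,1,0,\dots,0)/\sqrt3$. At this
minimizer, it gives
\[
3^{-3/2}\,\psi=\frac12\,\E\Big[\Omega_0^{j-3}\Omega_1\Omega_2\Omega_3\;
h\Big(\frac{\sigma\varrho}{2}(\Omega_0+\Omega_1+\Omega_2+\Omega_3)\Big)\Big].
\]
Now expand $h$. The terms of degree at most two contribute nothing, because each of their monomials leaves
one of $\Omega_1,\Omega_2,\Omega_3$ with an odd power. In the term of degree $j$, every monomial has non-negative
expectation, and one of them is $\E[\Omega_0^{2j-6}\Omega_1^2\Omega_2^2\Omega_3^2]\ge(N+2j)^{-j}$. Thus, for large $N$,
\[
|\psi|\ge c(\sigma\varrho)^jN^{-j}-C(\sigma\varrho)^{j+1}\ge N^{-C}.
\]
Lemma~\ref{lem:ring} now proves hardness.

\subsection{Quadratic losses with $p<2$}

A quadratic loss with $R_h<R$ is strictly concave. Given a graph, let
$Y(\Omega):=\Omega_0P(\Omega_1,\dots,\Omega_N)$. This is a multilinear quartic form in $d=N+1$ variables. Its maximum
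on the unit sphere is $\frac{3\sqrt3}{16}\|P\|$.

Let $g$ be a standard Gaussian vector in $\R^d$ and $u$ a unit vector. Gaussian integration by parts gives
\[
\E\big[Y(g)|\ip{u}{g}|^q\big]=Y(u)\,\E\big[(g_1^4-6g_1^2+3)|g_1|^q\big]=q(q-2)\,Y(u)\,\E|g_1|^q .
\]
In polar coordinates, with $m_q=\E|\Omega_0|^q$, this becomes
\[
\E\big[(1+Y(\Omega))|\ip{u}{\Omega}|^q\big]=m_q\Big(1+\frac{q(q-2)}{(d+q)(d+q+2)}\,Y(u)\Big).
\]
Let $S$ have $\poly(N)$ independent rows drawn with density $1+Y$. Since $q>2$, Lemma~\ref{lem:sample}(b) shows
that with high probability, an inverse-polynomial approximation of $\|S\|_{2\to q}$ determines $\|P\|$ within $N^{-3}$.

Take as data the columns of $S$ and their negatives, with equal weights and a common scaling that makes their
$\ell_q$-norms at most $R$. The linear part of $h$ cancels, so $\ell(w)$ is a negative inverse-polynomial multiple of
$\|S^\top w\|_2^2$. Minimizing $\ell$ therefore approximates $\|S^\top\|_{p\to2}=\|S\|_{2\to q}$. \qed

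\section{Proof of Theorem~\ref{thm:pin}}\label{app:pin}

We begin with two facts, which are also used in Appendix~\ref{app:l1}. First, if $h$ takes a negative value on
$[-R,R]$, then there is $a^*\in[-R,R]$ such that
\begin{align}\label{eqn:linear}
h(a^*t)\ge h(a^*)+c(1-|t|)\qquad\mbox{for all }|t|\le1 .
\end{align}
Indeed, $m(\rho):=\min_{|t|\le\rho}h(t)$ is Lipschitz, non-increasing and non-constant, so $m'(\rho)<0$ for some $\rho$.
Then $m(\rho')\ge m(\rho)+c(\rho-\rho')$ for all $\rho'\in[0,\rho]$, and $m(\rho)$ is attained at some $a^*\in\{-\rho,\rho\}$.

Second, call $g$ a \emph{kernel} if it is four times continuously differentiable and has compact support in
$(-R,R)$. Let $I_i(g,t):=\int g^{(i)}(a)h(at)\,da$. For $t\in[1/2,1]$ and small $y$,
\begin{align}\label{eqn:kernel}
\int g(a)h(at+y)\,da=\int g(a-y/t)h(at)\,da=\sum_{i=0}^3\frac{(-y/t)^i}{i!}I_i(g,t)+O(y^4).
\end{align}
By approximation, the kernels below can be taken to be multiples of splines with rational coefficients.

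\subsection{Proof of part (a)}

Since $h$ can be pinned, it takes a negative value and it is not concave. It is not convex either, so it is not
quadratic. Thus there are kernels $0\le g_2\le1$ and $|g_3|\le1$ with $I_2(g_2,1)<0$ and $I_3(g_3,1)\ne0$. Choose
$\theta\in(0,1/2)$ so that $I_2(g_2,t)\le-c$ and $|I_3(g_3,t)|\ge c$ for all $t\in[1-\theta,1]$.

We first construct a profile whose minimizers all satisfy $1-\theta<|t|<1$. Let $\Phi_0$ be a profile that pins $h$,
and let $t_1$ be one of its minimizers of largest modulus. For $t_2<1$ close to $1$, the profile $\Phi_0(t\,t_1/t_2)$
is minimized at $t_2$ and not at $\pm1$. By \eqref{eqn:linear}, we may also assume that $h(a^*t_2)<h(a^*t)$ for all
$|t|\le1-\theta$. Adding a small positive multiple of $h(a^*t)$ gives the desired profile.

This property survives small uniform perturbations. So it holds for a profile $\Phi(t)=\E\,h(at)$ of the following
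form, for a rational $s>0$. With probability $1-2s$, the variable $a$ follows a fixed law with finitely many rational
atoms and weights. With probability $2s$, it is uniform on $[-R,R]$.

For signs $\sigma,\sigma'$, define a ring distribution with $\bar x=(a,0)$ as follows.
\begin{itemize}
\item With probability $1-2s$, draw $a$ from the finite law and set $b=\zeta=0$.
\item With probability $s$, draw $a$ uniformly and set $\zeta=0$. Set $b=1/N$ with probability $g_2(\sigma a)$, and
$b=0$ otherwise.
\item With probability $s$, draw $a$ uniformly and set $\zeta=g_3(\sigma'a)$. Set $b=N^{-4}$ if $\zeta\ne0$, and $b=0$
otherwise.
\end{itemize}
The list consists of these four distributions. Let $t$ be the first coordinate of $\bar w$; the second plays no role.
We have $\ell_0(t,0)=\Phi(t)$ and $\ell_0(t,r)=\Phi(t)+O(r/N)$.

Let $t^*$ minimize $\Phi$, and take $\sigma=\mathrm{sign}(t^*)$. Since the odd moments of $\omega_1$ vanish,
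\eqref{eqn:kernel} gives
\[
\ell_0\big(t^*,\sqrt{1-t^{*2}}\big)\le\Phi(t^*)-cN^{-3}+O(N^{-4}).
\]
Hence, for large $N$, every minimizer $(t,r)$ of $\ell_0$ has $r\ge cN^{-3}$ and $|t|>1-\theta$.

We want to take $\sigma'=\mathrm{sign}(t)$, so $\ell_0$ must not depend on $\sigma'$. To arrange this, modify the third
case by setting $b=N^{-4}$ whenever $g_3(a)\neq0$ or $g_3(-a)\ne0$. The estimates above are unaffected. Now fix a
minimizer $(t,r)$ and take $\sigma'=\mathrm{sign}(t)$. By \eqref{eqn:kernel} and \eqref{eqn:Q},
\[
|\psi(t,r)|\ge c\,(N^{-4}r)^3N^{-3}-C(N^{-4}r)^4\ge N^{-C}.
\]
Lemma~\ref{lem:ring} completes the proof. \qed

\subsection{Proof of part (b)}

Let $G(t):=h(at)-mt$ with $m:=(h(a)-h(-a))/2$. By the chord condition, neither $1$ nor $-1$ minimizes $G$ on $[-1,1]$.
This remains true after a small change of $m$, so we may assume that $m\ne0$ and $G'(0)\ne0$. Then $0$ is not a minimizer
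either. Since $h'(0)\ne0$, the function $-mt$ is a uniform limit of positive multiples of $h(a't)$, as $a'$ tends to zero
from the appropriate side. Thus $G$ is a uniform limit of profiles, and any profile close enough to $G$ pins $h$. \qed

\section{Proof of Corollary~\ref{cor:monotone}}\label{app:cor}

We may assume that $h$ is not affine. Write $h(t)=h'(0)t+h_mt^m+O(t^{m+1})$ with $m\ge2$ and $h_m\ne0$. If $m$ is even and
$h_m>0$, then $h'(0)\ne0$ by assumption, and $h$ is strictly convex near zero. So Theorem~\ref{thm:pin} applies.

Otherwise $h''_-(t)\ge c|t|^{m-2}$ for small $t$ on at least one side of zero. The right-hand side of \eqref{eqn:tame}
is a multiple of $t$ plus $O(t^m)$. If it is non-negative, then it is $O(t^m)$. Hence $R_h=0$, and Theorem~\ref{thm:hard}
applies. \qed

\section{Proof of Theorem~\ref{thm:l1}}\label{app:l1}

A concave risk is minimized at one of the $2d$ vertices of the ball, and the other two tractable cases are clear. Suppose
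now that $h$ takes a negative value and is neither convex nor concave. Then there are non-negative kernels $g_+,g_-$ with
$I_2(g_+,1)=-1$ and $I_2(g_-,1)=1$.

Take $a^*$ from \eqref{eqn:linear}. If $h$ is even, let $\Phi(t):=h(a^*t)$. Otherwise choose $a'$ with $h(a')<h(-a')$, and
let $\Phi(t):=h(a^*t)+\theta'h(a't)$ for a small $\theta'>0$. Then
\begin{align}\label{eqn:penalty}
\Phi(t)\ge\Phi(1)+c(1-t).
\end{align}
This holds for $t\in[0,1]$ in the even case, and for all $t\in[-1,1]$ otherwise.

Given a graph, let $\eta:=N^{-3}$ and $s(w):=\sum_{i\in V}w_i$. For a small constant $\theta>0$, define
\[
\ell(w):=\Phi(s(w))+\frac{\theta}{2|E|}\sum_{ij\in E}\ \sum_{\sigma,\sigma'\in\{-1,1\}}
\int g_\sigma(a)\,h\big(a\,s(w)+\sigma'\eta(w_i+\sigma w_j)\big)\,da .
\]
Up to normalization, this is the risk of a distribution on the points $a\mathbf 1$ and
$a\mathbf 1+\sigma'\eta(e_i+\sigma e_j)$. For large $N$, these points have $\ell_\infty$-norm at most $R$.

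Let $\|w\|_1\le1$. In the even case $\ell$ is even, so we may assume that $s(w)\ge0$. Replace the negative entries of $w$ by
zero, and add the missing mass to one coordinate. This gives a probability vector $z$ with $\|z-w\|_1=1-s(w)$. The second term
of $\ell$ is $C\theta$-Lipschitz in the $\ell_1$-norm. So for small $\theta$, inequality~\eqref{eqn:penalty} gives
$\ell(z)\le\ell(w)$.

On probability vectors, \eqref{eqn:kernel} gives
\[
\ell(z)=\mbox{const}-\frac{2\theta\eta^2}{|E|}\sum_{ij\in E}z_iz_j+O(\eta^4).
\]
Hence an $\eta^4$-minimizer of $\ell$ yields a vector $z$ that maximizes $\sum_{ij\in E}z_iz_j$ within $O(N^{-5})$.

To obtain finite data, replace the integrals by Riemann sums. The construction involves a bounded number of real constants,
such as $a^*$ and the scales of the kernels. We try all their values on an inverse-polynomial grid and keep the best $z$.
By Lemma~\ref{lem:ms}, the problem is hard. \qed

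\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

Let $\varphi(t):=e^{-1/t^2}=-h(t)$. Then $t\varphi'=2t^{-2}\varphi$ and $\varphi''=(4t^{-6}-6t^{-4})\varphi$. As $t\to0$, the
left-hand side of \eqref{eqn:tame} has order $t^{-6}\varphi$, while the right-hand side is $O(t^{-2}\varphi)$. This proves the
first claim.

The function $\varphi$ is convex on $[-1/2,1/2]$. Inequalities~\eqref{eqn:growth} and~\eqref{eqn:step} use neither tameness nor
analyticity, so they hold here, with $\lambda=\sum_i\alpha_ia_i\varphi'(a_i)$. Let $\tau:=c\epsilon$. Choose an integer
$L=\Theta(\log(1/\tau))$ such that $|\varphi'(t)|\le\tau$ for $|t|\le2L^{-1/2}$. For $|a|\ge L^{-1/2}$ and $|t-a|\le L^{-3/2}$,
we have $|t^{-2}-a^{-2}|\le C$. Therefore
\[
|\varphi'(a)|\le\sqrt L\,a\varphi'(a)\qquad\mbox{and}\qquad\varphi''(t)\le CL^2\,a\varphi'(a).
\]

Let $r_s:=L^{-3s/2}$ and $w_0:=0$, and suppose that $\|w_s-\ws\|_2\le r_s$. The first bound for $s=0$ and the second for $s\ge1$ give
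\[
\sum_i\alpha_i\big|\varphi'(a_i)-\varphi'(\ip{w_s}{x_i})\big|\le CL^2\lambda r_s+2\tau .
\]
By Lemma~\ref{lem:sample}(a) with $k=\lceil CL^7\rceil$, some vector $\xi=\nabla\Theta(w_s)+\frac1k\sum_l\gamma_lx_{i_l}$ satisfies
$\|\xi-\xi^*\|_2\le\lambda r_{s+1}/8+C\tau$, where the $\gamma_l$ are bounded multiples of $\tau$. Let $w_{s+1}:=w(\xi)$. Arguing as after
\eqref{eqn:contract}, either $w_{s+1}$ has excess risk at most $C\tau$, or $\|w_{s+1}-\ws\|_2\le r_{s+1}$.

After $O(L)$ rounds we have $r_s\le\tau$. Trying all guesses in all rounds gives $(Cn/\tau)^{O(L^8)}$ candidates, and one of them has
excess risk at most $\epsilon$. \qed

\end{document}
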